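\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\widehat{\bm{\theta}}}
\newcommand{\sbt}{\bm{\theta}^\star}

\title{\Large\bf A Geometric Proof of the Sample Size Threshold\\ for Model Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric model that is repeatedly refitted to its own samples can drift away from the truth. Xu, He and Cheng (2025) showed that sample sizes of order $t^{1+s}$, $s>0$, prevent this for unbiased estimators with the parametric rate, and that a large bias forces faster growth. We give a short proof of their threshold theorem. The bias--variance identity for a single dataset shows that the estimate stays close to a deterministic dilate of any convex set containing the rescaled biases. Choosing a ball gives stability, and choosing a half-space gives collapse. The proof needs no truncation, no martingale inequality and no decomposition of the trajectory. It also covers the critical exponent and schedules that are not powers. The collapse statement uses a fixed sign of the bias, as the original proof does, and we show by example that it is false without that convention.
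\end{abstract}

\section{Introduction}

Generative models are increasingly trained on data produced by their predecessors. Each generation then inherits the errors of the previous one and adds errors of its own. The resulting degradation is called model collapse \citep{shumailov2024}.

One remedy is to keep real data in the loop, by adding fresh samples \citep{alemohammad2024,turgeman2026} or by retaining earlier ones \citep{gerstgrasser2024,barzilai2025}. Another is to enlarge the synthetic dataset at each generation. \citet{shumailov2023} observed in a Gaussian model that superlinear growth keeps the risk bounded. \citet{xu2025} extended this to general parametric estimators. Their main result, stated as their Theorems 3 and 4, concerns generations of size $nt^{1+s}$. Every $s>0$ prevents collapse if the estimator is unbiased, or if its bias on $m$ samples has order $m^{-\rho}$ with $\rho\ge1$. For $\rho<1$, the threshold moves to $s=1/\rho-1$.

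They prove this by three separate arguments. Unbiased estimators are handled by truncation and the Azuma--Hoeffding inequality. Stability for biased estimators comes from splitting the trajectory into a martingale and a random drift and expanding the second moment. Collapse comes from a further martingale estimate in one coordinate. This leads to the question:
\[
\textit{Can one calculation, on one dataset, give both sides of the threshold?}
\]

It can, if the error is measured from a moving convex set instead of from the true parameter. The set is chosen to absorb the bias of every step, so each generation adds at most its variance to the mean squared distance.

The ingredients are classical. Following the squared distance to a convex set one step at a time is the device behind the approachability theorem of \citet{blackwell1956}. When the set is a point, our calculation is the usual additivity of variance for martingales. That fact is used in Example 1 and in the proof of Theorem 4 of \citet{xu2025}, and the latter is the closest earlier argument. \citet{han2025} use a one-step quadratic recursion for unbiased training with a contracting filter. Our contributions are the following.
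\begin{itemize}
\item We derive the unbiased, small-bias and large-bias cases, including collapse below the threshold, from one inequality whose proof takes a few lines.
\item We obtain from the same inequality the critical case $s=1/\rho-1$ and a criterion for general schedules.
\item We make explicit the sign convention in the original proof of collapse and show that it cannot be dropped.
\end{itemize}

Section~\ref{sec:prelim} describes the model and the assumptions. Section~\ref{sec:geom} states the inequality. Section~\ref{sec:threshold} states the threshold theorem and compares the proofs. The Appendix contains all proofs, which use no result of \citet{xu2025}.

\textbf{Notation.} Vectors are bold, and $\|\cdot\|$ is the Euclidean norm on $\R^p$. For $A\subseteq\R^p$, we write $d(\bm x,A)=\inf_{\bm a\in A}\|\bm x-\bm a\|$ and $\bm x+cA=\{\bm x+c\bm a:\bm a\in A\}$. The letter $n$ is the size of the real dataset, and $m$ is a generic sample size.

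\section{Preliminaries}
\label{sec:prelim}

This section recalls the framework of \citet{xu2025}. Our assumptions are numbered as theirs are.

\subsection{Recursive Training Setup}

Let $\{\PP_{\bt}:\bt\in\bm\Theta\}$ be a family of distributions with $\bm\Theta\subseteq\R^p$, and let $\sbt\in\bm\Theta$ be the true parameter. An estimation procedure $\mathcal M$ maps datasets to $\bm\Theta$. A \emph{schedule} is a sequence $(c_t)_{t\ge0}$ with $c_0=1$ and $\inf_t c_t>0$, and generation $t$ has size $n_t=\lceil c_tn\rceil$. Starting from $\hbt_0=\sbt$, put
\[
\hbt_{t+1}=\mathcal M(\mathcal D_t),\qquad t\ge0,
\]
where, given the past, $\mathcal D_t$ consists of $n_t$ independent samples from $\PP_{\hbt_t}$. Thus only $\mathcal D_0$ is real. We distinguish two outcomes:
\begin{align*}
\textbf{Stability:}\quad &\lim_{n\to\infty}\sup_{T\ge1}\PP\big(\|\hbt_T-\sbt\|\ge\delta\big)=0 &&\text{for every }\delta>0,\\
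\textbf{Collapse:}\quad &\lim_{T\to\infty}\PP\big(\|\hbt_T-\sbt\|\ge\delta\big)=1 &&\text{for every }\delta>0\text{ and }n\ge1.
\end{align*}
\citet{xu2025} state their conclusions through the iterated limit $\lim_n\lim_T$ of the same probability. Stability makes that limit $0$, with the inner limit read as a limit superior if it does not exist. Collapse makes it $1$.

\subsection{Assumptions on the Estimator}

Let $\hbt$ be the output of $\mathcal M$ on $m$ independent samples from $\PP_{\bt}$, and let $\bm b_m(\bt)=\E\hbt-\bt$ be its bias. Each condition below is required for all $m\ge1$ and $\bt\in\bm\Theta$, with constants that depend on neither.

\begin{assumption}
\label{as:tail}
There are $C_1,C_2,\kappa,\gamma>0$ such that $\PP(\|\hbt-\bt\|\ge\delta)\le C_1\exp(-C_2m^\kappa\delta^\gamma)$ for all $\delta>0$.
\end{assumption}

\begin{assumption}
\label{as:unbiased}
The estimator is unbiased: $\bm b_m(\bt)=\bm0$.
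\end{assumption}

\begin{assumption}
\label{as:biased}
There is $\rho>0$ such that $|b_{m,i}(\bt)|\asymp m^{-\rho}$ for every coordinate $i$.
\end{assumption}

For stability we need only the upper bound in Assumption~\ref{as:biased}, namely
\begin{equation}
\label{eq:upper}
\|\bm b_m(\bt)\|\le Um^{-\rho}\quad\text{for a constant }U\ge0.
\end{equation}
When they prove collapse, \citet{xu2025} read Assumption~\ref{as:biased} without the absolute value, so that the bias keeps its sign. We need this in just one coordinate:
\begin{equation}
\label{eq:sign}
\sigma\, b_{m,i}(\bt)\ge Lm^{-\rho}\quad\text{for some fixed }i,\ \sigma\in\{-1,1\}\text{ and }L>0.
\end{equation}
Example~\ref{ex:sign} explains why the signed reading is needed. If the bias bounds hold only for large $m$, our proofs apply for all large $n$, which gives the same iterated limits.

\section{Recursive Training: A Geometric Perspective}
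\label{sec:geom}

The bias at step $t$ depends on $\hbt_t$, so the accumulated bias is random. The region in which it can lie, however, is known in advance. Suppose that a convex set $Q\subseteq\R^p$ and a number $\rho>0$ satisfy
\begin{equation}
\label{eq:Q}
\bm b_{n_t}(\bt)\in n_t^{-\rho}Q\quad\text{for all }t\ge0\text{ and }\bt\in\bm\Theta.
\end{equation}
Define the deterministic numbers and sets
\[
S_T=\sum_{t=0}^{T-1}n_t^{-\rho},\qquad A_T=\sbt+S_TQ.
\]

\begin{theorem}
\label{thm:key}
Under Assumption~\ref{as:tail} and condition \eqref{eq:Q}, for every schedule and all $n,T\ge1$,
\[
\E\, d(\hbt_T,A_T)^2\le V_T,\qquad\text{where }V_T=K\sum_{t=0}^{T-1}n_t^{-2\kappa/\gamma}
\]
and $K=\int_0^\infty C_1\exp(-C_2u^{\gamma/2})\,du<\infty$.
\end{theorem}

Theorem~\ref{thm:key} reduces the behavior of $\hbt_T$ to the position of $A_T$. We apply it with two choices of $Q$.

\textbf{A ball.} Under \eqref{eq:upper}, take $Q=\{\bm q:\|\bm q\|\le U\}$. Every point of $A_T$ is within $US_T$ of $\sbt$. Hence $\|\hbt_T-\sbt\|\ge\delta$ forces $d(\hbt_T,A_T)\ge\delta-US_T$, and Markov's inequality gives
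\begin{equation}
\label{eq:ball}
\PP\big(\|\hbt_T-\sbt\|\ge\delta\big)\le\frac{V_T}{(\delta-US_T)^2}\qquad\text{if }US_T<\delta.
\end{equation}

\textbf{A half-space.} Under \eqref{eq:sign}, take $Q=\{\bm q:\sigma q_i\ge L\}$. Every point of $A_T$ is at least $LS_T$ from $\sbt$. Hence $\|\hbt_T-\sbt\|<\delta$ forces $d(\hbt_T,A_T)\ge LS_T-\delta$, and
\begin{equation}
\label{eq:half}
\PP\big(\|\hbt_T-\sbt\|<\delta\big)\le\frac{V_T}{(LS_T-\delta)^2}\qquad\text{if }LS_T>\delta.
\end{equation}

\section{The Threshold for Synthetic Data Expansion}
\label{sec:threshold}

We first state the theorem of \citet{xu2025}, then pass to general schedules, and finally compare the proofs.

\subsection{Polynomial Schedules}

\begin{theorem}[Theorems 3 and 4 of \citealp{xu2025}, with the critical case added]
\label{thm:main}
Let Assumption~\ref{as:tail} hold with $\kappa\ge\gamma/2$, and let $c_t=t^{1+s}$ for $t\ge1$, where $s>0$.
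\begin{itemize}
\item[(1)] \textnormal{\textbf{(No Bias)}} Under Assumption~\ref{as:unbiased}, training is stable.
\item[(2)] \textnormal{\textbf{(Small Bias)}} Under Assumption~\ref{as:biased} with $\rho\ge1$, training is stable.
\item[(3)] \textnormal{\textbf{(Large Bias)}} Under Assumption~\ref{as:biased} with $\rho<1$, training is stable if $s>1/\rho-1$. With the sign convention \eqref{eq:sign}, it collapses if $s\le1/\rho-1$.
\end{itemize}
\end{theorem}

Throughout Theorem~\ref{thm:main} we have $V_T=O(1/n)$, so the outcome is decided by the series $\sum_t t^{-\rho(1+s)}$. If it converges, the balls shrink to $\sbt$ as $n$ grows. If it diverges, the half-spaces recede to infinity as $T$ grows. The second conclusion needs a consistent direction, because a bias of the same size could point back toward the truth.

\begin{example}[A Bias That Changes Sign]
\label{ex:sign}
Let $\Theta=\R$, $\theta^\star=0$ and $1/2\le\rho<1$. An observation from $\PP_\theta$ is a pair $(x,y)$, where $x\sim N(\theta,1)$, and $y=1$ if $\theta\ge0$ and $y=-1$ otherwise. The estimator
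\[
\widehat\theta=\frac1m\sum_{j=1}^m x_j-\frac{y_1}{m^{\rho}}
\]
satisfies Assumption~\ref{as:tail} with $(\kappa,\gamma)=(1,2)$, and $|b_m(\theta)|=m^{-\rho}$. Nevertheless, training with $c_t=t^{1+s}$ is stable for every $s>0$.
\end{example}

Thus the collapse assertion in Theorem 4 of \citet{xu2025} is false if Assumption~\ref{as:biased} constrains only the magnitude of the bias. Theorem~\ref{thm:main} proves that assertion under the reading used in their proof. None of the stability assertions needs a sign condition.

\subsection{General Schedules}

The bounds \eqref{eq:ball} and \eqref{eq:half} require neither a polynomial schedule nor $\kappa\ge\gamma/2$.

\begin{corollary}
\label{cor:general}
Let Assumption~\ref{as:tail} hold, and let $(c_t)$ be any schedule.
\begin{itemize}
\item[(1)] If $\sum_t c_t^{-\kappa/\gamma}<\infty$, then training is stable.
\item[(2)] If \eqref{eq:upper} and \eqref{eq:sign} hold with $0<\rho\le2\kappa/\gamma$, then training is stable when $\sum_t c_t^{-\rho}<\infty$ and collapses otherwise.
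\end{itemize}
\end{corollary}

Part (1) makes no assumption on the bias. It contains Corollary 1 of \citet{xu2025}, which is the case $c_t\asymp t^{\gamma(1+s)/\kappa}$. Part (2) gives an exact criterion that also applies to constant and irregular schedules.

\begin{remark}
\citet{xu2025} derive their Corollary 1 from a preliminary union bound, their Theorem 2, which allows any rate $r(m)$ in place of $m^\kappa$. That bound is immediate. If positive numbers $\delta_t$ have sum at most $\delta$, an error above $\delta$ forces $\|\hbt_t-\hbt_{t-1}\|>\delta_t$ for some $t\ge1$. This has probability at most $C_1\sum_{t\ge1}\exp(-C_2r(n_{t-1})\delta_t^\gamma)$. Our proof does not use this bound, so it avoids choosing the $\delta_t$.
\end{remark}

\subsection{Comparison with the Earlier Proofs}

For unbiased estimators, \citet{xu2025} reduce to coordinates, truncate each increment at a tuned level, recenter it and apply the Azuma--Hoeffding inequality. They control the truncation error with H\"older's inequality and an estimate for the incomplete gamma function. None of these steps occurs here.

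The shortest earlier route we know is their proof of Theorem 4, whose first half also applies when the bias is zero. For that case alone, our argument is the same variance computation done one step at a time, and we claim no new idea. The gain is in the full theorem. Their route splits the trajectory into a martingale and a random drift. It removes cross terms between generations by orthogonality and bounds the correlation between noise and drift by Cauchy--Schwarz. A large second moment does not imply collapse in probability, so it then needs a separate estimate for the other side of the threshold.

In our proof the comparison point is fixed before the dataset is drawn, and the target set is deterministic. No products of terms from different generations arise, and there is no random drift to estimate. The two sides of the threshold are the same inequality for two choices of $Q$.

\newpage
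\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\section*{\LARGE Appendix}

The proof of the threshold theorem consists of Section~\ref{app:thm} and the two applications of Markov's inequality in \eqref{eq:ball} and \eqref{eq:half}. It does not depend on the other two sections.

\section{Proof of the Example}

\noindent\textbf{Proof of Example~\ref{ex:sign}.}
Write $\widehat\theta=\theta+Zm^{-1/2}-y_1m^{-\rho}$ with $Z\sim N(0,1)$. Since $y_1=\pm1$ is determined by $\theta$, we have $|b_m(\theta)|=m^{-\rho}$. Since $\rho\ge1/2$, we also have $\sqrt m\,|\widehat\theta-\theta|\le|Z|+1$. Markov's inequality gives
\[
\PP\big(|\widehat\theta-\theta|\ge\delta\big)\le C_1e^{-m\delta^2/4},\qquad C_1=\E e^{(|Z|+1)^2/4}<\infty,
\]
which is Assumption~\ref{as:tail}. Next,
\[
\E\widehat\theta^{\,2}=\big(|\theta|-m^{-\rho}\big)^2+\frac1m\le\theta^2+\frac2m.
\]
Iterating from $\theta^\star=0$ gives $\sup_T\E\widehat\theta_T^{\,2}\le2\sum_{t\ge0}n_t^{-1}=O(1/n)$. Stability follows from Markov's inequality. \hfill$\blacksquare$

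\section{Proof of Theorems}
\label{app:thm}

\noindent\textbf{Proof of Theorem~\ref{thm:key}.}
Fix $t$ and $\bt$. Let $\hbt$ be the estimate from $m=n_t$ samples of $\PP_{\bt}$, and put $\bm b=\bm b_m(\bt)$. Assumption~\ref{as:tail} says that $\PP(m^{2\kappa/\gamma}\|\hbt-\bt\|^2\ge u)\le C_1\exp(-C_2u^{\gamma/2})$. Integrating over $u>0$ gives
\begin{equation}
\label{eq:mse}
\E\|\hbt-\E\hbt\|^2\le\E\|\hbt-\bt\|^2\le Km^{-2\kappa/\gamma}.
\end{equation}

Let $\bm a\in A_t$. Then $\bm a+\bm b\in A_{t+1}$, because for $\bm q,\bm q'\in Q$ the vector $S_t\bm q+n_t^{-\rho}\bm q'$ is $S_{t+1}$ times a convex combination of $\bm q$ and $\bm q'$. Since $\hbt-\bm b$ has mean $\bt$, the bias--variance identity gives
\[
\E\, d(\hbt,A_{t+1})^2\le\E\|\hbt-\bm b-\bm a\|^2=\|\bt-\bm a\|^2+\E\|\hbt-\E\hbt\|^2.
\]
Apply \eqref{eq:mse}, take the infimum over $\bm a\in A_t$, and average $\bt$ over the law of $\hbt_t$:
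\[
\E\, d(\hbt_{t+1},A_{t+1})^2\le\E\, d(\hbt_t,A_t)^2+Kn_t^{-2\kappa/\gamma}.
\]
As $d(\hbt_0,A_0)=0$, the theorem follows by induction. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Since $2\kappa/\gamma\ge1$ and $s>0$, we have $\sup_TV_T\le K\sum_{t\ge0}n_t^{-1}=O(1/n)$.

In each stability assertion, \eqref{eq:upper} holds with $\rho(1+s)>1$; in the unbiased case take $U=0$ and $\rho=1$. Hence $\sup_TS_T=O(n^{-\rho})$. For large $n$, the bound \eqref{eq:ball} therefore applies to every $T$ and is $O(1/n)$ uniformly in $T$.

In the collapse assertion, \eqref{eq:sign} holds with $\rho(1+s)\le1$. For fixed $n$, we then have $S_T\to\infty$ while $V_T$ stays bounded. So the bound \eqref{eq:half} tends to $0$ as $T\to\infty$. \hfill$\blacksquare$

\section{Proof of the Corollary}

\noindent\textbf{Proof of Corollary~\ref{cor:general}.}
The bound \eqref{eq:mse} holds for every $m$. In part (1), Jensen's inequality therefore gives \eqref{eq:upper} with $U=\sqrt K$ and $\rho=\kappa/\gamma$. So in both parts \eqref{eq:upper} holds with $\rho\le2\kappa/\gamma$, and $V_T\le KS_T$ because $n_t\ge1$.

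If $\sum_tc_t^{-\rho}<\infty$, then $S_T$ and $V_T$ are $O(n^{-\rho})$ uniformly in $T$, and \eqref{eq:ball} gives stability. If the series diverges in part (2), then $S_T\to\infty$ for each $n$, because $n_t\le(n+1/\inf_jc_j)\,c_t$. The bound \eqref{eq:half} is then at most $KS_T/(LS_T-\delta)^2$, which tends to $0$. \hfill$\blacksquare$

\end{document}
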